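# Feedback Capacity and the Order of the Observer Gain with ARMA Gaussian Noises: A Threshold at Half the Noise Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional linear time-invariant feedback code consists of an anti-stable plant, which carries the message, and a stable dynamic observer gain. For autoregressive moving-average (ARMA) Gaussian noises of order $k$, Fang and Zhu use a gain of order $k$ and ask what a freer choice of the plant can achieve. We allow every plant, of any dimension, and determine how far the order $r$ of the gain can then be lowered. The worst-case gap to the feedback capacity, over all powers and all stable minimum-phase noises of order at most $k$, is finite if and only if $r\ge\lfloor k/2\rfloor$. It is zero if and only if $r\ge k$. Below the first threshold, the capacity can be arbitrarily large while every such code has an arbitrarily small rate. For $r\ge k/2$, we construct codes with at most $k+2$ states in total that come within $O(\log k)$ bits of capacity.

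## I. Introduction

The feedback capacity of colored Gaussian channels [2] has been studied largely through linear codes descended from that of Schalkwijk and Kailath [3]. In [4], Elia interpreted these codes as stable feedback loops whose rate is a Bode integral. In [5], Kim gave a variational formula for the capacity and described optimal linear codes for ARMA noises. In [6], Derpich and Østergaard found a gap in one step of that work. It was closed for rational spectra by Fay and Sabag [7], and under the Paley–Wiener condition by Su, Xu and Han [8]. The capacity can also be computed from polynomial equations [9] or convex programs [10], [11].

In particular, several papers ask how simple a good code can be. In [12], Su, Han and Shamai showed that two unstable modes can outperform one. In [13], Su and Han proved that $k$ unstable modes suffice for a nonwhite noise of order $k$. In [1], Fang and Zhu considered loops of the form
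$$L(z)=C(zI-A)^{-1}K(z),\tag{1}$$
where $A$ is anti-stable. They avoid extending the plant state by placing the noise memory in the gain $K(z)$, a whitening filter of order $k$ times a constant vector. They obtain explicit rates for one class of pairs $(A,C)$, and they propose exploring the remaining freedom in these parameters.

This paper asks how much of the gain's memory that freedom can replace. Let $\Delta(k,r)$ be the worst-case gap between the feedback capacity and the best loop (1) whose gain has order at most $r$. The worst case is over all powers and all stable minimum-phase ARMA noises of order at most $k$. We prove the following, in bits per channel use.

| Order of the gain | Worst-case gap |
|---|---|
| $r<\lfloor k/2\rfloor$ | $\Delta(k,r)=\infty$ |
| $r\ge\lfloor k/2\rfloor$ | $\Delta(k,r)<\infty$ |
| $r\ge k/2$ | $\Delta(k,r)\le19\log(k+2)+42$ |
| $r<k$ | $\Delta(k,r)\ge10^{-6}(1-r/k)$ |
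| $r\ge k$ | $\Delta(k,r)=0$ |

The last line is essentially contained in [5], [13]. To our knowledge, the other four are new: the order results in [12], [13] count unstable modes and leave the stable part of the code unrestricted. Our converse results concern time-invariant linear codes only, and the numerical constants are not optimized.

The first converse uses a boundary rigidity phenomenon due to Burns and Krantz [14], extended to Blaschke products by Chelst [15] and Bolotnikov [16]. We prove the version needed here. The construction combines weighted Fekete points [17] with a Nyquist count. The bound for $r<k$ adds a rank argument to Kim's duality method [5].

Section II sets up the model. Section III contains the converse results and the codes, and Section IV concludes.

## II. Preliminaries

We write $w=z^{-1}$, and denote the open unit disk by $\mathbb D$ and the unit circle by $\mathbb T$. The symbol $\int$ denotes the mean over $\mathbb T$, $\|\cdot\|$ the corresponding $L^2$ norm, and $\mathcal H^2$ the Hardy space. The base of $\log$ is $2$. Blaschke products are finite and may be unimodular constants.

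We use two classical inequalities [18] for a real polynomial $\phi$ of degree $\ell\ge1$ on an interval of length $\lambda$. Markov's inequality states that $\max|\phi'|\le(2\ell^2/\lambda)\max|\phi|$. Chebyshev's inequality states that $\max|\phi|\ge2(\lambda/4)^\ell$ if $\phi$ is monic.

### A. Noises and Feedback Loops

A *noise of order at most $k$* is a stationary process $\{\mathbf v_t\}$ obtained by passing unit-variance white Gaussian noise through
$$H(w)=b(w)/a(w),\qquad a(0)=b(0)=1.$$
Here $a$ and $b$ are real polynomials of degree at most $k$ with no zeros in $\overline{\mathbb D}$. Thus $\int\log|a|=\int\log|b|=0$, and $|a|,|b|\le2^k$ on $\mathbb T$. Powers are measured relative to the innovation variance.

Following [1], consider the real system
$$\widetilde{\mathbf x}_{t+1}=A\widetilde{\mathbf x}_t+\mathbf u_t,\qquad \mathbf e_t=-C\widetilde{\mathbf x}_t+\mathbf v_t,\qquad \mathbf u=K(z)\mathbf e .$$
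The channel input is $-C\widetilde{\mathbf x}_t$ and the output is $\mathbf e_t$. All eigenvalues of $A$ have modulus at least $1$. The gain $K(z)$ is a proper stable rational column vector, and its *order* is its McMillan degree. The closed loop is required to be stable.

The transfer function from $\mathbf v$ to $\mathbf e$ is $S(w)=1/(1+L(1/w))$. Accordingly, we call any real rational $S$ with $S(0)=1$ and no poles in $\overline{\mathbb D}$ a *code*. Its power is $\|H(S-1)\|^2$. Its rate [1], [4] is
$$R(S)=\int\log|S|=-\log|B(0)|,\tag{2}$$
where $B$ is the Blaschke product formed from the zeros of $S$ in $\mathbb D$.

Let $r(S)$ be the number of zeros of $S$ in $\{|w|>1\}\cup\{\infty\}$, with multiplicity. Equivalently, $r(S)$ is the number of poles of $L$ in $|z|<1$.

**Observation 1.** *The least order of a gain that realizes a code $S$ of positive rate is $r(S)$.*

*Proof.* Every pole of (1) in $|z|<1$ comes from $K(z)$, so the order is at least $r(S)$.

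Conversely, write $L=\nu/(d_{\rm u}d_{\rm s})$ in lowest terms, with monic denominators. Here $d_{\rm s}$ contains the $r(S)$ stable poles and $\deg d_{\rm u}=n\ge1$. Choose a companion pair with $C(zI-A)^{-1}=[1,z,\dots,z^{n-1}]/d_{\rm u}$. Since $\deg\nu<n+r(S)$, we can write $\nu=\sum_{i<n}z^i\kappa_i$ with $\deg\kappa_i\le r(S)$. Take $K=[\kappa_0,\dots,\kappa_{n-1}]^{\rm T}/d_{\rm s}$. The resulting realization of $L$ is minimal, so its closed loop is stable. ∎

### B. Feedback Capacity

Let $C_{\rm f}(P)$ be the feedback capacity at power $P$. By [5, Theorem 3.2] and [8, Theorem 3.1],
$$C_{\rm f}(P)=\sup\{R(S):S\text{ is a code},\ \|H(S-1)\|^2\le P\}.\tag{3}$$
Let $R_r(P)$ be the same supremum restricted to $r(S)\le r$. For $k\ge1$, define
$$\Delta(k,r)=\sup\,[C_{\rm f}(P)-R_r(P)],$$
where the supremum is over all $P>0$ and all noises of order at most $k$.

**Lemma 1.** *It holds that*
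$$\tfrac12\log(1+P)\le C_{\rm f}(P)\le1+\int\log^+\frac{\sqrt P}{|H|}.$$

*Proof.* A white input without feedback achieves $\frac12\int\log(1+P/|H|^2)$. This is at least $\frac12\log(1+P)$, by the convexity of $s\mapsto\log(1+2^s)$.

For the upper bound, put $X=H(S-1)$. Then
$$|S|\le\max\{1,\sqrt P/|H|\}\,(1+|X|/\sqrt P),$$
and $\int\log(1+|X|/\sqrt P)\le1$ when $\|X\|^2\le P$. Now apply (3). ∎

## III. Feedback Capacity with a Gain of Limited Order

### A. Below Half the Noise Order

The plant may have any dimension, so the degree of $S$ is unbounded. The order of the gain instead constrains the phase of $S$.

We will use the inequality
$$|s/\bar s-1|\le2|s-1|,\qquad s\in\mathbb C\setminus\{0\}.\tag{4}$$
It holds because the left side is twice the distance from $1$ to the line through $0$ and $s$.

**Lemma 2.** *For every code $S$, there are Blaschke products $J$ and $\widetilde B$, with $\deg J=r(S)$, such that*
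$$JS=B\widetilde B\,\overline S\quad\text{and}\quad|B\widetilde B-J|\le2|S-1|\quad\text{on }\mathbb T.\tag{5}$$

*Proof.* The function $S(1/w)$ equals $\overline S$ on $\mathbb T$ and has $r(S)$ zeros in $\mathbb D$. Let $J$ have these zeros, and put
$$\widetilde B(w)=\frac{S(w)}{B(w)}\cdot\frac{J(w)}{S(1/w)}.$$
This rational function has no poles in $\mathbb D$ and is unimodular on $\mathbb T$, so it is a Blaschke product. The inequality follows from (4). ∎

**Theorem 1.** *Let $r<\lfloor k/2\rfloor$, and let $H=(1-fw)^{-k}$ with $0<f<1$. For every fixed $P>0$,*
$$\lim_{f\uparrow1}R_r(P)=0,\qquad\text{whereas}\qquad C_{\rm f}(P)\ge\tfrac12\log(1+P)\ \text{ for all }f.$$

*Proof.* The capacity bound is Lemma 1. Let $f_j\to1$, and let $S_j$ be codes of power at most $P$ for the corresponding noises, with $r(S_j)\le r$. It suffices to show that $R(S_j)\to0$ along a subsequence.

Take $B_j,\widetilde B_j,J_j$ from Lemma 2 and put $\Theta_j=B_j\widetilde B_j$. The power constraint and (5) give
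$$S_j-1=(1-f_jw)^kX_j,\qquad\Theta_j-J_j=(1-f_jw)^kU_j,$$
where $X_j,U_j\in\mathcal H^2$, $\|X_j\|\le\sqrt P$ and $\|U_j\|\le2\sqrt P$.

Pass to a subsequence along which $S_j,U_j,B_j,\widetilde B_j,J_j$ converge weakly in $\mathcal H^2$, and hence locally uniformly in $\mathbb D$. Denote the limits by the same letters without the index. Then $|B|,|\widetilde B|\le1$. Also, $J$ is a Blaschke product of some degree $d\le r$, since a factor whose zero tends to a point of $\mathbb T$ tends to a unimodular constant. With $\Theta=B\widetilde B$, we have
$$\Theta-J=(1-w)^kU.$$

We first show that $\Theta=J$. On $\mathbb T$, write $J=\epsilon w^d\bar\chi/\chi$, where $|\epsilon|=1$ and $\chi$ is a polynomial without zeros in $\overline{\mathbb D}$. Since $|1-w|^2=-(1-w)^2/w$ on $\mathbb T$,
$$\frac{(1-\Theta\bar J)\,|\chi|^2}{|1-w|^{2d+2}}=(-1)^d\bar\epsilon\,w\,\chi^2(1-w)^{k-2d-2}U.$$
As $k\ge2r+2\ge2d+2$, the right side belongs to $w\mathcal H^2$ and has mean zero. The left side has nonnegative real part. Hence $\operatorname{Re}(\Theta\bar J)=1$ almost everywhere, and $\Theta=J$.

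Now $\Theta_j$ and $J_j$ converge weakly to $J$, and all these functions have norm $1$. They therefore converge in norm. Integrating $J_jS_j=\Theta_j\overline{S_j}$ against trigonometric polynomials and passing to the limit gives $JS=J\overline S$. Thus $S\in\mathcal H^2$ is real on $\mathbb T$, and $S\equiv S(0)=1$.

It follows that the zeros of $B_j$ leave every compact subset of $\mathbb D$. Moreover, $B\widetilde B=J$ gives $|J|\le|B|\le1$ in $\mathbb D$. By Hurwitz's theorem $B$ has no zeros, and $|B(w)|\to1$ uniformly as $|w|\to1$. The minimum principle gives $|B|\equiv1$. By (2), $R(S_j)\to0$. ∎

In this family the innovation variance is fixed, while the noise variance grows as $f\uparrow1$. The explicit bound of [1, Corollary 2] also exceeds $\frac12\log(1+P)$ here, because $(1-f/\lambda)^{2k}P=\lambda^2-1$ has a root $\lambda<-\sqrt{1+P}$. Hence gains of order below $\lfloor k/2\rfloor$ cannot guarantee any positive fraction of that bound either.

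For a static gain there is also a simple bound that holds for every noise.

**Proposition 1.** *Every noise satisfies $R_0(P)\le\log(1+\sqrt P)$. For each $P$, this value is approached by first-order moving-average noises.*

*Proof.* Let $S=D/E\ne1$ be in lowest terms, with $D(0)=E(0)=1$, $r(S)=0$ and power at most $P$. Then $n=\deg D\ge\deg E$. The coefficients of $w^n$ satisfy $|D_n|=2^{R(S)}$ and $|E_n|<1$. By Jensen's inequality and Jensen's formula,
$$\log\sqrt P\ge\int\log|H(S-1)|=\int\log|D-E|\ge\log|D_n-E_n|.$$
Hence $2^{R(S)}\le1+\sqrt P$.

For $H=1-gw$ with $g\uparrow1$, take $S=(1-(g+\sqrt P)w)/(1-gw)$. Its power is $P$, and eventually $r(S)=0$ and $R(S)=\log(g+\sqrt P)$. ∎

### B. Feedback Coding with Half the Noise Order

Our codes have the form $S=1\pm T$, where the phase of $T$ is increasing. For such codes, both the rate and the number of stable modes can be bounded from the Nyquist plot of $T$.

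**Lemma 3.** *Let $T=N/E$ with real polynomials $N,E$. Suppose that $N$ has degree $m$, has all its zeros in $\mathbb D$, and satisfies $N(0)=0$. Suppose that $\deg E\le m$ and that $E$ has no zeros in $\overline{\mathbb D}$. Let $n$ be the number of points of $\mathbb T$ at which $T\in(-\infty,-1)$. Then $1+T$ has exactly $n$ zeros in $\mathbb D$, and*
$$r(1+T)\le m-n,\qquad R(1+T)\ge\int\log^+|T|-1.$$

*Proof.* On $\mathbb T$, the function
$$\Phi=\frac T{\overline T}=\frac N{w^m\overline N}\cdot\frac{w^m\overline E}E\tag{6}$$
is a Blaschke product with $\Phi(0)=0$. Hence $\arg T$ has a positive derivative.

If $s>0$ and $-s\notin T(\mathbb T)$, the argument principle now shows that the number of zeros of $s+T$ in $\mathbb D$ equals the number of points of $\mathbb T$ where $T<-s$. Let $n_0$ be the number of zeros of $1+T$ on $\mathbb T$; they are all simple. Letting $s\downarrow1$ shows that $1+T$ has at most $n$ zeros in $\mathbb D$. Letting $s\uparrow1$ shows that it has at least $n+n_0$ in $\overline{\mathbb D}$. This proves the count. Since $1+T$ has degree $m$, we get $r(1+T)\le m-n$.

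Finally,
$$|1+T|\ge\max\{1,|T|\}\,|\sin\arg T|=\tfrac12\max\{1,|T|\}\,|1-\Phi|,$$
and $\int\log|1-\Phi|\ge\log|1-\Phi(0)|=0$. ∎

The construction places about $k$ lightly damped closed-loop poles at frequencies where the noise is weak. Each pole forces $T$ to cross the real axis outside $[-1,1]$. For one of the two signs, at least half of these crossings give unstable modes.

**Theorem 2.** *For every noise of order at most $k$, $k\ge1$, and every $P>0$, there is a code $S$ of power at most $P$ and degree at most $k+2$ such that*
$$r(S)\le\lceil k/2\rceil,\qquad R(S)\ge C_{\rm f}(P)-19\log(k+2)-42.$$
*If $k\not\equiv3\pmod4$, the code satisfies $r(S)\le\lfloor k/2\rfloor$.*

*Proof.* Set
$$\ell=2\lfloor k/4\rfloor+1,\qquad d=2\ell,\qquad m=\max\{k+1,d\}.$$
Then $\ell$ is odd and $k-1\le d\le m\le k+2$. The number $m-\ell-1$ equals $\lceil k/2\rceil$ if $k\equiv3\pmod 4$, and $\lfloor k/2\rfloor$ otherwise. Set also
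$$M=16d^2,\quad h=M^{-3},\quad\delta=M^{-7},\quad\Lambda=\frac{4dM}\delta,\quad\tau=\frac{\sqrt P}{8\Lambda}.$$
All moduli below are even functions of $\theta$, where $w=e^{\mathrm i\theta}$, so we work on $[0,\pi]$.

*Step 1: Smoothing the numerator.* Factor $b=b_0b_1$ into real polynomials equal to $1$ at the origin, with $\deg b_0\le2$ and $\deg b_1\le\max\{k-2,0\}<d$. Put $\tilde b(w)=b_1((1-1/d)w)$.

For $|\xi|\le1$ and $0<s<1$, we have $|1-\xi|\le\frac2{1+s}|1-s\xi|$. Applying this to each factor gives $|b_1|\le(1-\frac1{2d})^{-(d-1)}|\tilde b|\le2|\tilde b|$. Each linear factor of $\tilde b$ has modulus between $1/d$ and $2$ on $\mathbb T$. Therefore
$$|b|\le8|\tilde b|,\qquad d^{-d}\le|\tilde b|\le2^d,\qquad\Big|\frac{\mathrm d}{\mathrm d\theta}\ln|\tilde b|\Big|\le d^2.\tag{7}$$

Let $G=\tau|a|/|\tilde b|$ and $V=\int\log^+G$. We have $\sqrt P/|H|=G\cdot\Lambda\cdot(8|\tilde b|/|b|)$, and the last two factors are at least $1$. Since $\int\log|\tilde b|=0$, Lemma 1 gives
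$$C_{\rm f}(P)\le V+\log\Lambda+4.$$
It therefore suffices to find a code of power at most $P$ and degree at most $m$ with
$$r(S)\le m-\ell-1,\qquad R(S)\ge V-1-\tfrac12\log(4dM).\tag{8}$$
Indeed, the gap is then at most $5+\log\Lambda+\frac12\log(4dM)=42+18.5\log d$.

*Step 2: The usable frequencies.* Let $\Pi=\{\theta\in[0,\pi]:G>1\}$. Divide $[0,\pi]$ into $M$ equal closed cells. Call a cell *good* if it has two neighbors and all three cells lie in $\Pi$. Let $\Omega$ be the union of the good cells.

If $\Pi$ is nonempty, then $\tau^2|a|^2-|\tilde b|^2$ is a nonzero polynomial of degree at most $k$ in $\cos\theta$. It thus has at most $k$ zeros in $[0,\pi]$. If an interior cell meets $\Pi$ and is not good, then it or a neighbor contains such a zero. Each zero accounts for at most four cells. Hence $\Pi\setminus\Omega$ is covered by at most $4k+2\le8d$ cells, and
$$|\Pi\setminus\Omega|/\pi\le1/(2d).\tag{9}$$

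Suppose that $\Omega$ is empty. Since $G\le\tau2^kd^d$ and $\log\tau=\int\log G\le V$, (9) gives $V\le(V+k+d\log d)/(2d)$. Thus $V\le1+\log d$, and $S=1$ satisfies (8). From now on, assume that $\Omega$ is nonempty.

*Step 3: The closed-loop poles.* Choose $\theta_1,\dots,\theta_\ell\in\Omega$ to maximize
$$\frac{\prod_{i<j}|\cos\theta_i-\cos\theta_j|}{\prod_i|\tilde b(\zeta_i)|},\qquad\zeta_i=e^{\mathrm i\theta_i}.$$
These points are distinct. Put
$$Q(w)=\prod_{i=1}^\ell(1-2w\cos\theta_i+w^2),\qquad E(w)=Q(\rho w),\qquad\rho=1-\delta,$$
and let $Q_i$ be $Q$ without its $i$th factor.

On $\mathbb T$, that factor has modulus $2|\cos\theta-\cos\theta_i|\le4$. By maximality, $|Q_i/\tilde b|$ attains its maximum over $\Omega$ at $\theta_i$. Let $\mu>0$ be the smallest of these $\ell$ maxima. Since $\sin\theta_i\ge2/M$, we obtain
$$|Q|\le4\mu|\tilde b|\ \text{ on }\Omega,\qquad|Q'(\zeta_i)|=2\sin\theta_i\,|Q_i(\zeta_i)|\ge\frac{4\mu}M|\tilde b(\zeta_i)|.\tag{10}$$

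We claim that $W=8\mu|\tilde b|/|E|$ satisfies
$$(4dM)^{-d}\le W\le\Lambda\ \text{ on }\mathbb T,\qquad W\ge1\ \text{ within distance }h\text{ of }\Omega.\tag{11}$$

For the upper bound, interpolate $\tilde b$ at the $d$ zeros $\zeta$ of $Q$:
$$\tilde b(w)=\sum_\zeta\frac{\tilde b(\zeta)}{Q'(\zeta)}\,\frac{Q(w)}{w-\zeta}.$$
On $\mathbb T$ we have $|\rho w-\zeta|^2=\delta^2+\rho|w-\zeta|^2$. Hence
$$\Big|\frac{Q(w)}{w-\zeta}\Big|\le\frac{|E(w)|}{\delta\rho^{(d-1)/2}}\le\frac{2|E(w)|}\delta.$$
Together with (10), this gives $\mu|\tilde b|\le dM|E|/(2\delta)$, that is, $W\le\Lambda$.

For the lower bounds, write
$$Q(w)=w^\ell\phi\Big(\frac{w+w^{-1}}2\Big),\qquad\phi(x)=\prod_i2(x-\cos\theta_i).$$
Let $\Gamma$ be a good cell. The interval $\cos\Gamma$ has length at least $2/M^2$. Chebyshev's inequality gives $\max_\Gamma|Q|\ge M^{-d}$, so $4\mu\ge(2M)^{-d}$ by (7) and (10). Since $|E|\le2^d$, it follows that $W\ge(4dM)^{-d}$.

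Now let $\theta$ be within $h$ of $\Gamma$. The complex point $(\rho w+(\rho w)^{-1})/2$ is within $h+2\delta\le2h$ of $\cos\Gamma$. On that interval, Markov's inequality gives $\max|\phi^{(j)}|\le(\ell^2M^2)^j\max|\phi|$. Taylor's formula, (10) and (7) then yield
$$|E(w)|\le e^{2h\ell^2M^2}\,4\mu\max_\Gamma|\tilde b|\le4e^{1/32+\pi/8}\mu|\tilde b(w)|\le8\mu|\tilde b(w)|.$$
This proves (11).

*Step 4: Power and rate.* Define
$$T(w)=\frac{8\mu\tau\,w^ma(1/w)}{E(w)}.$$
Both $T$ and $-T$ satisfy the hypotheses of Lemma 3, and $|T|=GW$. By (7) and (11),
$$|HT|=\tau W|b|/|\tilde b|\le8\tau\Lambda=\sqrt P.$$
Thus both codes $1\pm T$ meet the power constraint. By (9) and (11),
$$\int\log^+|T|\ge V-\tfrac12\log(4dM).$$
By Lemma 3, both codes satisfy the rate bound in (8).

*Step 5: Counting the stable modes.* The windows $(\theta_i-h,\theta_i+h)$ lie in $\Pi\cap(0,\pi)$, and $|T|>1$ on them by (11).

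The zeros of $\Phi$ in (6) include $0$ and the points $\rho\zeta_i$. The derivative of $\arg\Phi$ is the sum of the Poisson kernels $(1-|\alpha|^2)/|w-\alpha|^2$ over its zeros $\alpha$. The kernel of $0$ is the constant $1$. The kernel of $\rho\zeta_i$ has total mass $2\pi$ and is at most $10\delta/t^2$ at angular distance $t$ from $\theta_i$. Its mass outside the $i$th window is therefore at most $20\delta/h$.

Consider a component of the union of the windows, and suppose that it contains $s$ of the $\theta_i$. Across it, $\arg\Phi$ increases by at least
$$2h+s(2\pi-20\delta/h)>2\pi s,$$
because $h^2/\delta=M>10\ell$. So $\Phi=1$ at $s$ or more points of the component.

In total, $T$ is real with $|T|>1$ at $\ell$ or more points of the open upper half circle. Since $\ell$ is odd, one choice of sign gives $\pm T<-1$ at $(\ell+1)/2$ or more of them. Including their conjugates, there are at least $\ell+1$ such points on $\mathbb T$. For this sign, Lemma 3 gives $r(1\pm T)\le m-\ell-1$, which completes (8). ∎

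The next result covers the remaining case, $k\equiv3\pmod4$ with $r=\lfloor k/2\rfloor$, although without an explicit constant.

**Proposition 2.** *For every $k\ge1$, $\Delta(k,\lfloor k/2\rfloor)<\infty$.*

*Proof.* We first note that a real Blaschke product $\beta$ with $\beta(0)=0$ can approximate any conjugate-symmetric unimodular data on a finite subset of $\mathbb T$. Take
$$\beta=w\,\frac{1-\psi}{1+\psi},\qquad\psi(w)=\sum_j\epsilon_j\frac{\omega_j+w}{\omega_j-w},$$
with conjugate-symmetric atoms $\omega_j\in\mathbb T$ and weights $\epsilon_j>0$. Place one atom close to each nonreal data point, on the appropriate side and with weight proportional to its distance. This makes $\psi$ approach any desired imaginary value there, with vanishing effect at the other data points. At $\pm1$, we have $\psi=0$ by symmetry, or $\psi=\infty$ if an atom of arbitrarily small weight is placed there.

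Let $\mathcal A$ be the compact set of real monic polynomials of degree $k$ with all zeros in $\overline{\mathbb D}$. Fix $\phi_0\in\mathcal A$. As $c\to\infty$, the zeros of $1+c\beta\phi_0$ tend to those of $\beta\phi_0$.

Suppose that $\zeta\in\mathbb T$ is a zero of $\phi_0$ of multiplicity $\nu$, with $\phi_0(w)\sim\gamma(1-w/\zeta)^\nu$. The $\nu$ nearby zeros of $1+c\beta\phi_0$ are
$$\zeta\big(1-c^{-1/\nu}(\xi+o(1))\big),\qquad\xi^\nu=-\frac1{\gamma\beta(\zeta)}.$$
Put $n=\lceil\nu/2\rceil$. If $\gamma\beta(\zeta)=(-1)^n|\gamma|$, then $n$ of the roots $\xi$ have the arguments $\pi(2j+1-n)/\nu$, $0\le j<n$. These lie in $(-\pi/2,\pi/2)$, so the corresponding zeros lie in $\mathbb D$ for large $c$. The same holds if $\beta(\zeta)$ is close enough to the stated value.

Choose $\beta$ in this way at all such $\zeta$. For some $c_0$, at most $\lfloor k/2\rfloor$ zeros of $1+c_0\beta\phi_0$ then lie outside $\mathbb D$. By continuity of roots, this persists when $\phi_0$ is replaced by any nearby $\phi\in\mathcal A$. If such a $\phi$ has all its zeros in $\mathbb D$, it also persists for every $c\ge c_0$, because the count in Lemma 3 is nondecreasing in $c$.

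A finite cover of $\mathcal A$ now gives a constant $c_k$ with the following property. For every noise of order at most $k$, there is a $\beta$ such that
$$S_c=1+c\,\beta(w)\,w^ka(1/w)$$
satisfies $r(S_c)\le\lfloor k/2\rfloor$ for all $c\ge c_k$.

Take $c=2^{-k}\sqrt P$. The power of $S_c$ is $c^2\|b\|^2\le P$, and Lemma 1 gives $C_{\rm f}(P)\le\int\log^+|ca|+k+1$. If $c\ge c_k$, Lemma 3 shows that $S_c$ is within $k+2$ bits of capacity. Otherwise $C_{\rm f}(P)\le\log^+(2^kc_k)+k+1$, and $S=1$ suffices. ∎

**Example 1.** Let $H=(1-fw)^{-2}$ with $0<f<1$, and fix $P>1$. By Theorem 1, the best rate with a static gain tends to zero as $f\uparrow1$, however large the plant.

In contrast, $S=1-\sqrt P\,w(w-f)^2$ has power $P$, and its rate is at least $\frac12\log P$ by Jensen's formula. The argument of $w(w-f)^2$ passes through $2\pi$ at some $\theta\in(\pi/2,\pi)$, where $|w-f|>1$. Lemma 3 gives $r(S)\le1$. A single stable state therefore restores the rate $\frac12\log P$ for every $f$.

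### C. Reaching the Capacity Exactly

The following is the minimum-energy interpolation step of [13], with the stable modes counted; see also [5].

**Proposition 3.** *For every noise of order at most $k$, $R_k(P)=C_{\rm f}(P)$.*

*Proof.* Let $S$ be a code, let $B$ in (2) have degree $n$ and denominator $\chi$, and put $X=H(S-1)$. Let $X_0$ be the projection of $X$ onto $\mathcal H^2\ominus wB\mathcal H^2$. Then $X_0=\phi/\chi$ is real, $\deg\phi\le n$, and $\|X_0\|\le\|X\|$.

Since $X-X_0\in wB\mathcal H^2$, the function
$$S_0=1+\frac{X_0}H=\frac{b\chi+a\phi}{b\chi}$$
is a code divisible by $B$. Thus $R(S_0)\ge R(S)$. Its degree is at most $n+k$, so $r(S_0)\le k$. Now apply (3). ∎

**Remark 1.** The gain of order $k$ cannot in general be the whitening gain printed in [1, Theorem 2]. For $H=1+gw$, that gain is $\widehat K/(1+gz^{-1})$. The closed-loop characteristic polynomial is then
$$(z+g)\det(zI-A)+z\,C\operatorname{adj}(zI-A)\widehat K.$$
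It is monic with constant term $\pm g\det A$, so the loop is not stable when $|g\det A|\ge1$. The derivation in [1] uses $\widetilde{\mathbf x}_t=A\widetilde{\mathbf x}_{t-1}$, which omits the input $\mathbf u_{t-1}$. The rate bounds of [1] remain valid, for instance by [13, Theorem 2.1]. None of our proofs uses that derivation.

Finally, no order below $k$ reaches the capacity for all noises. We use interleaved moving-average noise, whose capacity is known from [19] and whose case $k=2$ appears in [1, Example 2].

**Theorem 3.** *Let $H=1-w^k/2$ and $P=27/16$. Then $C_{\rm f}(P)=1$, and for $r<k$,*
$$R_r(P)\le1-10^{-6}(1-r/k).$$

*Proof.* With $u=w^k$, put
$$X=-\frac{9u/8}{1-u/2},\qquad Y=H+X=\frac{(1-2u)(1-u/8)}{1-u/2},\qquad S_*=\frac YH.$$
Then $\|X\|^2=P$, $R(S_*)=1$, and $|Y|\ge7/4$ on $\mathbb T$. We have $\overline X=-\frac98(u-\frac12)^{-1}$ on $\mathbb T$, and $1/Y$ has residue $-2/5$ at $u=1/2$. Hence $1/Y-\frac{16}{45}\overline X\in\mathcal H^2$.

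Let $S$ be any code of power at most $P$, and put $Z=H(S-S_*)\in w\mathcal H^2$. Then $\int Z/Y=\frac{16}{45}\int Z\overline X$. The power constraint gives $2\operatorname{Re}\int Z\overline X\le-\|Z\|^2$. Using $\ln|1+s|\le\operatorname{Re}s+|s|^2/2$ with $s=Z/Y$, we obtain
$$(1-R(S))\ln2\ge\Big(\frac8{45}-\frac8{49}\Big)\|Z\|^2\ge\frac1{90}\Big\|\frac S{\overline S}-\frac{S_*}{\overline{S_*}}\Big\|^2.\tag{12}$$
The last step uses (4), which bounds the difference inside the norm by $2|Z/Y|\le\frac87|Z|$. In particular, $C_{\rm f}(P)=1$ by (3).

Now suppose that $r(S)\le r$, and take $J$ from Lemma 2, so that $JS/\overline S\in\mathcal H^2$. Direct computation gives
$$\frac{S_*}{\overline{S_*}}=\Big(\frac{u-1/2}{1-u/2}\Big)^3\,\frac{1-u/8}{u-1/8}.$$
Its only pole in $|u|<1$ is at $u=1/8$, with residue $-0.063$.

Let $\alpha_1,\dots,\alpha_k$ be the roots of $w^k=1/8$, and let $\phi$ be the polynomial of degree below $k$ that interpolates $J$ at these points. The component of $JS_*/\overline{S_*}$ orthogonal to $\mathcal H^2$ is $-0.063\,\phi/(u-1/8)$. By Parseval's identity, in its continuous and discrete forms,
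$$\Big\|\frac S{\overline S}-\frac{S_*}{\overline{S_*}}\Big\|^2\ge0.063^2\cdot\frac{64}{63}\,\|\phi\|^2\ge0.063^2\cdot\frac{64}{63}\cdot\frac1k\sum_i|J(\alpha_i)|^2.\tag{13}$$

To bound the last sum, let $\Sigma=[1/(1-\alpha_i\bar\alpha_j)]$ and $D=\operatorname{diag}(J(\alpha_i))$. The eigenvalues of $\Sigma$ are $\frac{64}{63}k\,8^{-2j/k}$ for $0\le j<k$, so its condition number is below $64$. The Pick matrix $\Sigma-D\Sigma D^*$ is a Gram matrix in $\mathcal H^2\ominus J\mathcal H^2$, and therefore has rank at most $r$.

Every $x$ in its kernel satisfies $x^*\Sigma x=(D^*x)^*\Sigma(D^*x)$, and hence $|D^*x|^2\ge|x|^2/64$. Summing over an orthonormal basis of the kernel gives
$$\sum_i|J(\alpha_i)|^2\ge\frac{k-r}{64}.$$
Substituting this into (13) and (12), we conclude that
$$1-R(S)\ge\frac{7\cdot10^{-7}}{\ln2}\Big(1-\frac rk\Big)\ge10^{-6}\Big(1-\frac rk\Big).\qquad∎$$

Theorems 1–3 and Propositions 2 and 3 combine as follows.

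**Corollary 1.** *Let $k\ge1$ and $r\ge0$. The gap $\Delta(k,r)$ is finite if and only if $r\ge\lfloor k/2\rfloor$, and it is zero if and only if $r\ge k$. For $r\ge k/2$, it is at most $19\log(k+2)+42$ bits.*

## IV. Conclusion

We have determined how far a free choice of the anti-stable plant can shorten the gain in the loop (1). For stable minimum-phase ARMA noises of order at most $k$, a gain of order $\lfloor k/2\rfloor$ is necessary and sufficient for a bounded worst-case loss. A gain of order $k$ is necessary and sufficient for no worst-case loss.

Three questions remain open. We do not know whether the $O(\log k)$ bound for $r\ge k/2$ can be replaced by an absolute constant. For $k\equiv3\pmod4$ and $r=\lfloor k/2\rfloor$, we have proved only that the gap is finite. It is also open whether time-varying gains have a lower threshold.
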